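\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{innerassumption}{}
\newenvironment{assumption}[1]
{\renewcommand\theinnerassumption{#1}\innerassumption}
{\endinnerassumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsE}{\overline{\eps}_{\E}}
\newcommand{\epsW}{\overline{\eps}}
\newcommand{\lamb}{\overline{\lambda}}
\newcommand{\param}{\boldsymbol{\theta}}
\newcommand{\bB}{\hat{\mathbf{B}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
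\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[A short convergence proof for RON]{A short convergence proof for\\ Regularized Overestimated Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duan and Lyu showed that Regularized Overestimated Newton (RON) converges on smooth convex objectives in two phases, first at rate $O(n^{-2})$ and then at rate $O(n^{-1})$. We derive this theorem from one descent inequality and one application of the AM--GM inequality. The proof treats both phases at once, has small explicit constants, and does not need their lower bound on the spectrum of the Hessian estimate. We also revisit their local theorem under quadratic growth with constant $\mu$. We give an elementary proof of it when the overestimation error is at most $\mu$, and a counterexample for every larger error. If gradients are measured in the norm defined by the inverse Hessian at the minimizer, the same proof gives the local theorem for all errors, with its original constants.
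\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^d\to\R$ be a convex $C^2$ function whose Hessian is $L_H$-Lipschitz, and consider
\[
\min_{\param\in\R^d} f(\param).
\]
The \textit{Regularized Overestimated Newton} (RON) method of Duan and Lyu \cite{DL} is the iteration
\begin{equation}\label{eq:RON}
\param_{n+1}=\param_n-(\bB_n+\lambda_n\bI)^{-1}\nabla f(\param_n),\qquad
\bB_n\succeq\nabla^2f(\param_n),\quad \lambda_n=\sqrt{L_H\|\nabla f(\param_n)\|}.
\end{equation}
The symmetric matrix $\bB_n$ may be random. In practice it is a low-rank matrix plus a multiple of the identity, which makes the step cheap. The main global theorem of that paper \cite[Thm.~3.2]{DL} says that the expected optimality gap decays like $n^{-2}$ down to a level set by the mean overestimation error, and like $n^{-1}$ from there on. A companion theorem \cite[Thm.~3.3]{DL} asserts that the gradient norm contracts near the minimizers.

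What separates \eqref{eq:RON} from the exact regularized Newton method is the surplus matrix
\[
\bP=\bB_n+\lambda_n\bI-\nabla^2f(\param_n).
\]
For the exact method it equals $\lambda_n\bI$. For RON it can be arbitrarily ill-conditioned, so estimates that pass through the Euclidean length of the step are wasteful. We measure the Taylor remainder in the metric of $\bP$ instead. The conditioning then drops out, and a short summation finishes the global proof.

\subsection{Contribution}
Our proofs use only Taylor's formula, basic facts about convexity and symmetric matrices, and standard inequalities.

\begin{itemize}
\item (\textit{Global convergence}) We prove the two-phase theorem for random $\bB_n$ and errors of any size, with one hypothesis fewer than in \cite{DL} (Thm.~\ref{thm:global}). The entire proof is Section~\ref{sec:global}. Table~\ref{table} compares it with the original.

\item (\textit{Local convergence}) We prove \cite[Thm.~3.3]{DL} and its two corollaries as stated when the worst-case error $\epsW$ is at most the growth constant $\mu$. After a change of norm we prove them for every $\epsW$ (Thm.~\ref{thm:local}, Cor.~\ref{cor:rates}). No manifold theory is needed.

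\item (\textit{Counterexamples}) For every $\epsW>\mu$, the Euclidean statement of \cite[Thm.~3.3]{DL} is false (Prop.~\ref{prop:counter}). So that theorem cannot be proved as printed, and our restriction on $\epsW$ is sharp.
\end{itemize}

\subsection{Related works}
${}$

\noindent\textbf{Gradient-regularized Newton.}
For exact Hessians, the $O(n^{-2})$ rate is due to Mishchenko \cite{Mis} and to Doikov and Nesterov \cite{DN}. Mishchenko sorts the iterations by whether the gradient norm drops sharply. The proof in \cite{DL}, which is the only one we know for RON, follows this plan. We borrow two other devices from the exact case. One is to square the Taylor estimate for the new gradient, as Doikov, Mishchenko and Nesterov do in \cite[Thm.~1]{DMN}. The other is to apply AM--GM to ratios of consecutive gradient norms, whose product telescopes, as in \cite[Thm.~2 and Sec.~4]{DN}. What we add is the choice of metric in the first device, and an integral comparison that lets the second handle both phases in expectation.

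\smallskip
\noindent\textbf{Inexact Hessians.}
Semenov, Jaggi and Doikov \cite[Thm.~2]{SJD} obtain a deterministic complexity bound of the same shape as ours, for a method whose scalar regularizer is chosen to cover the Hessian error. Bergou, Kissami, Takeda and Richt\'arik \cite{BKTR} obtain the rate $O(n^{-2})$ for compressed Hessians by keeping the error within a constant multiple of the regularizer. In \eqref{eq:RON} the ratio of the error to $\lambda_n$ is unbounded, so these results do not apply directly. Our inequality \eqref{eq:relative} is a relative error criterion of the kind introduced for proximal methods by Solodov and Svaiter \cite{SS}, and extended to variable metrics in \cite{PLS}.

\smallskip
\noindent\textbf{Local convergence under quadratic growth.}
The local analysis in \cite{DL} relies on the theorem of Rebjock and Boumal \cite{RB} that the minimizers form a manifold. For smooth, globally Polyak--\L ojasiewicz functions on $\R^d$, a compact set of minimizers is known to be a single point; see \cite[Cor.~1.4]{BCR}, which also credits Ben Nejma. Lemma~\ref{lem:min} is an elementary convex version of these facts. Measuring local progress in a norm built from the Hessian at the solution is a classical idea; see, e.g., \cite{DES}.

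\begin{table}[ht]
\caption{The two proofs of global convergence.}\label{table}
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Sec.~4]{DL} & Section~\ref{sec:global}\\
\hline
Hypothesis $\sigma_{\min}(\bB_n)\ge c\,\eps_n$ & needed & not needed\\
Bound on the growth of the gradient & needed & not needed\\
Subsequence of iterations & needed & not needed\\
Recursions to be solved & two, joined at the phase change & one\\
Coefficient of $D^3L_Hn^{-2}$ & above $10^5$ & $144$\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. With $f^*:=\inf f$, put
\[
A_n:=f(\param_n)-f^*,\quad \bg_n:=\nabla f(\param_n),\quad \bH_n:=\nabla^2f(\param_n),\quad
\eps_n:=\|\bB_n-\bH_n\|,\quad \lamb_n:=\lambda_n+\eps_n.
\]
The starting point $\param_0$ is fixed, and $\param_{n+1}:=\param_n$ if $\bg_n=0$. The $\sigma$-algebra $\cF_n$ is the history up to the computation of $\param_n$. Numbered results in cited papers refer to their arXiv versions.

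\subsection{Organization}
Section~\ref{sec:main} states the results. Sections~\ref{sec:global} and~\ref{sec:local} prove the global and the local theorem, and Section~\ref{sec:examples} gives the counterexamples.

\section{Main results}\label{sec:main}

Both analyses use the smoothness assumption of \cite{DL}. We omit its Lipschitz constant for the gradient, which plays no role here.

\begin{assumption}{A1}[Smooth objective]\label{A1}
The function $f$ is convex and $C^2$. The sublevel set $\cL:=\{\param: f(\param)\le f(\param_0)\}$ is compact with diameter $D$, and $\nabla^2f$ is $L_H$-Lipschitz on $\cL$, where $L_H>0$.
\end{assumption}

Let $\epsE$ and $\epsW$ be constants such that, almost surely for every $n$,
\[
\E[\eps_n\mid\cF_n]\le\epsE,\qquad \eps_n\le\epsW.
\]
The mean and worst-case oracle errors of \cite[Eq.~(5)]{DL} have this property. We take $\epsE$ to be finite, and for the local results also $\epsW$, since otherwise there is nothing to prove.

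The threshold for the phase change is $D\epsE^2/L_H$ in the proof of \cite[Thm.~3.2]{DL}, but $D^2\epsE^2/L_H$ in its statement. Only the former is invariant under a rescaling of $\param$. A parameter $\kappa$ lets us cover both.

\begin{theorem}[Global convergence]\label{thm:global}
Assume \ref{A1} and let $(\param_n)$ follow \eqref{eq:RON}. Fix $\kappa>0$ and put
\[
T:=\inf\Big\{n\ge0:\E[A_n]\le \frac{\kappa D\epsE^2}{L_H}\Big\},\quad
C_1:=\Big(8+\frac4{\sqrt\kappa}\Big)^2D^3L_H,\quad C_2:=(4+8\sqrt\kappa)D^2.
\]
For each $n\ge1$, either $\E[A_n]\le 2^{-n/2}D\|\bg_0\|$ or
\begin{equation}\label{eq:twophase}
\E[A_n]\le
\begin{cases}
C_1\,n^{-2}&\text{if } n<T,\\
C_2\,\epsE\,n^{-1}&\text{if } n\ge T.
\end{cases}
\end{equation}
If $D>0$ and $C_1,C_2$ are multiplied by $K:=\max\{1,\|\bg_0\|/(L_HD^2)\}$, then \eqref{eq:twophase} holds for all $n\ge1$.
\end{theorem}

For $\kappa=1$ the constants are $C_1=144D^3L_H$ and $C_2=12D^2$. The choice $\kappa=D$ gives the threshold as printed, and for $D,L_H\ge1$ it gives $C_1\le144D^3L_H$ and $C_2\le12D^3L_H$. These are within the orders $O(D^3L_H)$ and $O(\max\{D^3L_H,D^2\})$ stated in \cite{DL}. The same exponentially small term arises in Case~I of the original proof, where it is absorbed into the constants. Remark~\ref{rmk:transient} shows that some such dependence on the starting point is unavoidable.

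For the local theory, let $\cS$ be the set of minimizers of $f$.

\begin{assumption}{A2}[Local quadratic growth]\label{A2}
There are $\mu,\eta>0$ such that $f(\param)-f^*\ge\frac\mu2\dist(\param,\cS)^2$ whenever $\|\nabla f(\param)\|\le\eta$.
\end{assumption}

Under \ref{A1} and \ref{A2} the minimizer $\param_*$ is unique and $\bH_*:=\nabla^2f(\param_*)\succeq\mu\bI$ (Lemma~\ref{lem:min}). We can therefore define $\|\bv\|_*:=\|\bH_*^{-1/2}\bv\|$. We keep the stopping times of \cite{DL}:
\[
N(\gamma):=\inf\big\{n\ge0:\|\bg_n\|<\min\{(\gamma\mu)^2/L_H,\eta\}\big\},\qquad
\gamma_1:=\min\Big\{\frac15,\ \frac{20}{33}\,\frac{\mu}{1.2\mu+\epsW}\Big\}.
\]

\begin{theorem}[Local contraction]\label{thm:local}
Assume \ref{A1} and \ref{A2}. Let $|\cdot|$ be the norm $\|\cdot\|_*$; if $\epsW\le\mu$, it may also be the Euclidean norm. Almost surely, for all $n\ge N(\gamma_1)$, we have $|\bg_{n+1}|\le|\bg_n|$ and
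\begin{equation}\label{eq:local}
|\bg_{n+1}|\le\bigg[\frac{\lamb_n}{\mu+\lamb_n}\Big(1+\frac54\,\frac{\lambda_n}{\mu}\Big)+\frac{2\lambda_n^2}{\mu^2}\bigg]|\bg_n|.
\end{equation}
Moreover, for $\delta\in(0,1]$ and all $n\ge N(\delta\gamma_1)$,
\begin{equation}\label{eq:linear}
|\bg_{n+1}|\le\Big(1-\frac{(1-\delta)\mu}{1.2\mu+\eps_n}\Big)|\bg_n|.
\end{equation}
\end{theorem}

Since $\lambda_n^2=L_H\|\bg_n\|$, the Euclidean case of \eqref{eq:local} is exactly the inequality of \cite[Thm.~3.3]{DL}. The rates of \cite[Cors.~3.4 and~3.5]{DL} follow.

\begin{corollary}[Superlinear and linear rates]\label{cor:rates}
In the setting of Thm.~\ref{thm:local}, the following hold almost surely.
\begin{enumerate}
\item[(i)] If $\epsW=0$, then $\|\bg_{n+1}\|\le\frac{25}{12}\frac{\sqrt{L_H}}{\mu}\|\bg_n\|^{3/2}$ for all $n\ge N(\gamma_1)$.
\item[(ii)] For $\delta\in(0,1)$ and $m\ge1$, on the event $n\ge N(\delta\gamma_1)$,
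\[
\E\big[\,|\bg_{n+m}|\ \big|\ \cF_n\big]\le\Big(1-\frac{(1-\delta)\mu}{1.2\mu+\epsE}\Big)^m|\bg_n|.
\]
When $\epsW>\mu$, this still holds in the Euclidean norm with an extra factor $\sqrt{\|\bH_*\|/\mu}$ on the right.
\end{enumerate}
\end{corollary}

The condition $\epsW\le\mu$ in Thm.~\ref{thm:local} cannot be relaxed.

\begin{proposition}[Failure of Euclidean contraction]\label{prop:counter}
For every $e>1$ there are a quadratic on $\R^2$ satisfying \ref{A1} and \ref{A2} with $\mu=1$, a constant overestimate with $\epsW=e$, and a starting point with $N(\gamma_1)=0$, such that \eqref{eq:local} fails in the Euclidean norm at $n=0$. If $e>4$, one can also have $\|\bg_1\|>\|\bg_0\|$.
\end{proposition}

\section{Global convergence for convex objectives}\label{sec:global}

Since $\cL$ is convex, \ref{A1} gives the Taylor estimate
\begin{equation}\label{eq:taylor}
\|\nabla f(\param')-\nabla f(\param)-\nabla^2f(\param)(\param'-\param)\|\le\frac{L_H}2\|\param'-\param\|^2\qquad(\param,\param'\in\cL).
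\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
Under \ref{A1}, almost surely for every $n\ge0$, we have $A_{n+1}\le A_n$ and
\begin{equation}\label{eq:descent}
\|\bg_{n+1}\|^2\le2\lamb_n(A_n-A_{n+1}).
\end{equation}
\end{lemma}

\begin{proof}
By induction $\param_n\in\cL$, and we may assume $\bg_n\ne0$. Let $\bs:=\param_{n+1}-\param_n$ and $\bP:=\bB_n+\lambda_n\bI-\bH_n$. From \eqref{eq:RON},
\[
\lambda_n\bI\preceq\bP\preceq\lamb_n\bI,\qquad \bg_n+\bH_n\bs=-\bP\bs,\qquad L_H\|\bs\|\le L_H\|\bg_n\|/\lambda_n=\lambda_n.
\]
We first check that the step stays in $\cL$. Take the largest $\tau\in[0,1]$ with $\param_n+\tau\bs\in\cL$. By \eqref{eq:taylor} and $\bH_n\succeq\bO$,
\[
\innp{\nabla f(\param_n+\tau\bs),\bs}\le-\innp{\bP\bs,\bs}+\tfrac12\lambda_n\|\bs\|^2<0.
\]
So $f$ is still decreasing along $\bs$ at this point, which forces $\tau=1$.

Now \eqref{eq:taylor} gives $\|\bg_{n+1}+\bP\bs\|\le\lambda_n\|\bs\|$, and hence
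\begin{equation}\label{eq:relative}
\|\bP^{-1/2}\bg_{n+1}+\bP^{1/2}\bs\|\le\sqrt{\lambda_n}\,\|\bs\|\le\|\bP^{1/2}\bs\|.
\end{equation}
Square the two ends, cancel $\|\bP^{1/2}\bs\|^2$, and use the convexity of $f$:
\[
\|\bg_{n+1}\|^2/\lamb_n\le\|\bP^{-1/2}\bg_{n+1}\|^2\le-2\innp{\bg_{n+1},\bs}\le2(A_n-A_{n+1}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:global}}]
Put $a_k:=\E[A_k]$, $b_k:=D\,\E\|\bg_k\|$, $\alpha:=D^2\epsE$ and $\beta:=D^3L_H$. The sequence $(a_k)$ is nonincreasing, and $a_k\le b_k$ by convexity. Take square roots in \eqref{eq:descent} and then expectations. The Cauchy--Schwarz inequality, used twice, gives
\begin{equation}\label{eq:recursion}
b_{k+1}^2\le2D^2\,\E[\lamb_k]\,(a_k-a_{k+1})\le2\big(\alpha+\sqrt{\beta b_k}\big)(a_k-a_{k+1}).
\end{equation}

Suppose $a_n>2^{-n/2}b_0$. Then $b_0,\dots,b_n$ are positive, and the $n$ numbers $b_{k+1}^2/b_k^2$, $0\le k<n$, have product $b_n^2/b_0^2\ge2^{-n}$. By AM--GM, by \eqref{eq:recursion}, and because $y\le b_k$ for $y\in[a_{k+1},a_k]$,
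\begin{equation}\label{eq:key}
\frac n2\le\sum_{k=0}^{n-1}\frac{b_{k+1}^2}{b_k^2}
\le2\sum_{k=0}^{n-1}\int_{a_{k+1}}^{a_k}\Big(\frac{\alpha}{y^2}+\frac{\sqrt\beta}{y^{3/2}}\Big)dy
\le\frac{2\alpha}{a_n}+4\sqrt{\frac{\beta}{a_n}}.
\end{equation}
The condition $n<T$ means $a_n>\kappa\alpha^2/\beta$, that is, $\sqrt\kappa\,\alpha/a_n<\sqrt{\beta/a_n}$. So \eqref{eq:key} yields $n\le(8+4/\sqrt\kappa)\sqrt{\beta/a_n}$ if $n<T$, and $n\le(4+8\sqrt\kappa)\alpha/a_n$ otherwise. This is \eqref{eq:twophase}.

For the last assertion, suppose $a_n\le2^{-n/2}b_0$. Since $b_0\le K\beta$ and $n^22^{-n/2}\le5$, we get $a_n\le5K\beta/n^2\le KC_1/n^2$. If $n\ge T$, the geometric mean of the bounds $5K\beta/n^2$ and $\kappa\alpha^2/\beta$ gives $a_n\le\sqrt{5K\kappa}\,\alpha/n\le KC_2\epsE/n$.
\end{proof}

\section{Local convergence}\label{sec:local}

The proof of Theorem~\ref{thm:local} needs two lemmas. The first shows that its hypotheses leave no flat directions.

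\begin{lemma}[Minimizers]\label{lem:min}
Let $f$ be convex and $C^2$ with $\cS\neq\emptyset$, and assume \ref{A2}. Then $\cS$ is an affine subspace. If \ref{A1} also holds, then $\cS=\{\param_*\}$ and $\nabla^2f(\param_*)\succeq\mu\bI$.
\end{lemma}

\begin{proof}
Take $\param\notin\cS$, let $\param_*$ be its projection onto the closed convex set $\cS$, and put $\bu:=\param-\param_*$. Then $\dist(\param_*+\tau\bu,\cS)=\tau\|\bu\|$ for $\tau\ge0$. Letting $\tau\downarrow0$ in \ref{A2} gives
\begin{equation}\label{eq:curv}
\innp{\bu,\nabla^2f(\param_*)\bu}\ge\mu\|\bu\|^2>0.
\end{equation}
On the other hand, $\nabla f$ vanishes on every segment in $\cS$, so $\nabla^2f(\param_*)$ annihilates the span of $\cS-\param_*$. Hence $\param$ is not in the affine hull of $\cS$, which proves that $\cS$ is affine. Under \ref{A1} it is bounded, so it is a point, and \eqref{eq:curv} then holds for every $\bu\ne0$.
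\end{proof}

The second lemma is the linear algebra behind a single step.

\begin{lemma}\label{lem:matrix}
Let $\bH_*\succeq\mu\bI$, $\bO\preceq\bQ\preceq p\mu\bI$ with $p>0$, and $\|\bR\|\le\rho\mu$. Put $\bM:=\bH_*+\bQ$ and $\bg':=(\bQ-\bR)\bM^{-1}\bg$. Then
\[
\|\bg'\|_*\le\Big(\frac p{1+p}+\rho\Big)\|\bg\|_*,\qquad
\|\bg'\|\le\Big(\frac p{1+p}+\rho+\frac{\max\{p-1,0\}^2}{16}\Big)\|\bg\|.
\]
\end{lemma}

\begin{proof}
Since $\bH_*\preceq\bM\preceq(1+p)\bH_*$, the symmetric matrix $\bW:=\bH_*^{1/2}\bM^{-1}\bH_*^{1/2}$ has spectrum in $[\frac1{1+p},1]$. The first bound follows from
\[
\bH_*^{-1/2}\bg'=\big(\bI-\bW-\bH_*^{-1/2}\bR\bH_*^{-1/2}\bW\big)\bH_*^{-1/2}\bg.
\]
For the second, let $\bg\neq0$ and $\bv:=\bM^{-1}\bg$, so that $\|\bR\bv\|\le\rho\|\bg\|$. Write $\|\bQ\bv\|=y\mu\|\bv\|$ with $y\in[0,p]$. From $\bQ^2\preceq p\mu\bQ$ we get
\[
\|\bg\|\|\bv\|\ge\innp{\bM\bv,\bv}\ge\mu\Big(1+\frac{y^2}p\Big)\|\bv\|^2,
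\qquad\text{so}\qquad
\frac{\|\bQ\bv\|}{\|\bg\|}\le\frac{y}{1+y^2/p}.
\]
The last fraction is largest at $y=\min\{p,\sqrt p\}$. Its value there is $\frac p{1+p}$ if $p\le1$, and otherwise
\[
\frac{\sqrt p}2=\frac p{1+p}+\frac{\sqrt p\,(\sqrt p-1)^2}{2(1+p)}\le\frac p{1+p}+\frac{(p-1)^2}{16}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:local}}]
Write $t_n:=\lambda_n/\mu$, so that $L_H\|\bg_n\|=t_n^2\mu^2$. We may assume $\bg_n\ne0$. We first analyze a step with $t_n\le1/3$, and then show that every step under consideration is of this kind.

\textit{One step.} Let $t_n\le1/3$, and write $\param_n=\param_*+r\bu$ with $r>0$ and $\|\bu\|=1$. By convexity and \eqref{eq:taylor},
\[
\|\bg_n\|\ge\innp{\nabla f(\param_*+\tau\bu),\bu}\ge\mu\tau-\tfrac12L_H\tau^2\qquad(0\le\tau\le r).
\]
At $\tau=5\|\bg_n\|/(4\mu)$ the right side equals $\frac54(1-\frac58t_n^2)\|\bg_n\|$, which exceeds $\|\bg_n\|$. Therefore
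\begin{equation}\label{eq:EB}
r\le\frac{5\|\bg_n\|}{4\mu},\qquad A_n\le r\|\bg_n\|\le\frac{5\|\bg_n\|^2}{4\mu},\qquad \|\bH_n-\bH_*\|\le\tfrac54t_n^2\mu\le\lambda_n.
\end{equation}
With $\bs:=\param_{n+1}-\param_n$, define
\[
\bQ:=\bB_n+\lambda_n\bI-\bH_*,\qquad \bR:=\int_0^1\nabla^2f(\param_n+\tau\bs)\,d\tau-\bH_*,\qquad p:=\frac{\lamb_n}\mu+\frac54t_n^2.
\]
By \eqref{eq:EB} we have $\bO\preceq\bQ\preceq p\mu\bI$. Hence $\|\bs\|\le\|\bg_n\|/\mu$ and $\|\bR\|\le L_H(r+\|\bs\|/2)\le\frac74t_n^2\mu$. Also
\[
\bg_{n+1}=\bg_n+(\bH_*+\bR)\bs=(\bQ-\bR)(\bH_*+\bQ)^{-1}\bg_n.
\]
If $\eps_n\le\mu$, then $p-1\le2t_n$. So for either admissible norm, Lemma~\ref{lem:matrix} gives
\begin{equation}\label{eq:onestep}
|\bg_{n+1}|\le\Big(\frac p{1+p}+2t_n^2\Big)|\bg_n|.
\end{equation}
This implies \eqref{eq:local}, because $\lamb_n/\mu\le p\le(1+\frac54t_n)\lamb_n/\mu$.

\textit{The gradient stays small.} Let $N:=N(\delta\gamma_1)$ be finite and put $z:=1.2+\epsW/\mu$, so that $\gamma_1\le\frac15$ and $z\gamma_1\le\frac{20}{33}$. We claim that for all $n\ge N$,
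\begin{equation}\label{eq:small}
t_n^4\le\tfrac52z(\delta\gamma_1)^4.
\end{equation}
The right side is at most $\frac52\cdot\frac{20}{33}\cdot5^{-3}\delta^4<(\delta/3)^4$, so \eqref{eq:small} implies $t_n\le\delta/3$. The claim holds at $n=N$ because $t_N\le\delta\gamma_1$. If it holds at $n$, then $\lamb_n\le z\mu$. Lemma~\ref{lem:descent} and \eqref{eq:EB} at time $N$ then give $\|\bg_{n+1}\|^2\le2z\mu A_N\le\frac52z\|\bg_N\|^2$, which yields the claim at $n+1$. Thus \eqref{eq:onestep} and \eqref{eq:local} hold for all $n\ge N$.

\textit{The contraction factor.} Let $n\ge N$ and $z_n:=1.2+\eps_n/\mu\le z$. By \eqref{eq:small},
\[
(z_nt_n^2)^2\le\tfrac52\big(\tfrac{20}{33}\big)^3\tfrac15\,\delta^4\le\big(\tfrac38\delta\big)^2 .
\]
Since $t_n+\frac54t_n^2\le\delta/2$, we also have $1+p\le z_n+\delta/2-0.2\le z_n+0.3\delta\le(1+\delta/4)z_n$. Hence
\[
\frac p{1+p}+2t_n^2\le1-\frac{1-\delta/4}{z_n}+\frac{3\delta/4}{z_n}=1-\frac{1-\delta}{z_n}.
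\]
This proves \eqref{eq:linear}. Its case $\delta=1$ is $|\bg_{n+1}|\le|\bg_n|$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rates}}]
In (i), the Euclidean gradient norms do not increase after $N(\gamma_1)$, so $t_n\le1/5$. The bracket in \eqref{eq:local} is then at most $(\frac54+\frac25)t_n\le\frac{25}{12}t_n$. In (ii), the event belongs to $\cF_n$, and the factor in \eqref{eq:linear} is increasing and concave in $\eps_n$. Apply the conditional Jensen inequality at each of the $m$ steps. The last claim follows from $\sqrt\mu\,\|\bv\|_*\le\|\bv\|\le\|\bH_*\|^{1/2}\|\bv\|_*$.
\end{proof}

\begin{remark}[Non-isolated minima]
The degenerate problems that motivate \cite{DL} have unbounded sublevel sets. They reduce to the case above. Replace compactness in \ref{A1} by $\cS\ne\emptyset$, and keep \ref{A2}. By Lemma~\ref{lem:min} we may translate so that $\cS$ is a linear subspace; let $V:=\cS^\perp$. For $\bu\in\cS$, convexity gives $f(\param+\bu)\le(1-\tau)f(\param/(1-\tau))+\tau f^*$. Letting $\tau\downarrow0$ shows that $f$ is invariant under translation by $\cS$. So $\bg_n\in V$, and $\bH_n$ preserves $V$. Now compress
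\[
(\bH_n+\lamb_n\bI)^{-1}\preceq(\bB_n+\lambda_n\bI)^{-1}\preceq(\bH_n+\lambda_n\bI)^{-1}
\]
to $V$ and invert. It follows that the projections of $\param_n$ onto $V$ form a RON sequence for $f|_V$, with errors at most $\eps_n$. The convex function $f|_V$ has a unique minimizer, hence compact sublevel sets. Our proofs use $\eps_n$ only as an upper bound on the error, so Thm.~\ref{thm:local} and Cor.~\ref{cor:rates} remain valid, with $\bH_*$ restricted to $V$.
\end{remark}

\section{Counterexamples}\label{sec:examples}

All objectives in this section are positive definite quadratics. They satisfy \ref{A1} with any $L_H>0$, and \ref{A2} with any $\eta>0$ and with $\mu$ the least eigenvalue of the Hessian.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:counter}}]
For $\Lambda\ge1$ and $\tau>0$, take $L_H=\eta=1$ and
\[
\bH=\diag(1,\Lambda),\quad f(\param)=\tfrac12\innp{\param,\bH\param},\quad
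\bw=(1,\sqrt{e-1})^\top,\quad \bB=\bH+\bw\bw^\top,\quad \param_0=(\tau,0)^\top.
\]
Then $\mu=1$ and $\epsW=\|\bw\|^2=e$. As $\tau\downarrow0$, we have $\lambda_0\to0$, eventually $N(\gamma_1)=0$, and the bracket in \eqref{eq:local} tends to $e/(1+e)$. Since $\bB\bH^{-1}\bw=(2+(e-1)/\Lambda)\bw$,
\[
\frac{\bg_1}{\|\bg_0\|}\longrightarrow\bw\bw^\top\bB^{-1}(1,0)^\top=\frac{\bw}{2+(e-1)/\Lambda}.
\]
As $\Lambda\to\infty$, the norm of this vector tends to $\sqrt e/2$. That exceeds $e/(1+e)$ for $e>1$, and exceeds $1$ for $e>4$. It remains to choose $\Lambda$ large and then $\tau$ small.
\end{proof}

For instance, $e=10$ and $\Lambda=9$ give $\|\bg_1\|/\|\bg_0\|\to\sqrt{10}/3>1$. The step that fails in the original argument is \cite[Lem.~5.2]{DL}. It would imply $\|\bQ(\bH+\bQ)^{-1}\|\le\|\bQ\|/(\mu+\|\bQ\|)$ for all $\bH\succeq\mu\bI$ and $\bQ\succ\bO$. This is true for commuting matrices, but the example refutes it in general.

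\begin{remark}[Randomly pivoted Cholesky]
The Euclidean bound also fails for the implementation proposed in \cite[Eq.~(3)]{DL}. Take rank $k=1$ and $\bH=\left(\begin{smallmatrix}2&-2\\-2&5\end{smallmatrix}\right)$, so that $\mu=1$. With probability $2/7$ the first column is the pivot. Then $\bB_0=\bH+\diag(3,0)$ and $\eps_0=\sigma_{\min}(\bB_0)=3$. For $\bg_0=\tau(5,2)^\top$ and $\tau\downarrow0$, the ratio $\|\bg_1\|/\|\bg_0\|$ tends to $\sqrt{29}/7$, whereas the bracket in \eqref{eq:local} tends to the smaller value $3/4$.
\end{remark}

\begin{remark}[Dependence on the starting point]\label{rmk:transient}
No bound $A_n\le CD^3L_Hn^{-2}$ with an absolute constant $C$ holds for all $1\le n<T$. Take $f(x,y)=\frac12(x^2+m^2y^2)$ with $m\ge1$, exact Hessians, and $\param_0=(1,1/m)$. Then $D=2\sqrt2$, $T=\infty$ and $\lambda_0\ge\sqrt{L_Hm}$. The first coordinate of $\param_1$ is $\lambda_0/(1+\lambda_0)$. Hence $\liminf_{m\to\infty}A_1\ge\frac12$, however small the fixed constant $L_H$ is.
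\end{remark}

\begin{thebibliography}{99}

\bibitem{BKTR} E.~H. Bergou, I.~Kissami, A.~Takeda, and P.~Richt\'arik.
Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate.
arXiv:2612.38597, 2026.

\bibitem{BCR} N.~Boumal, C.~Criscitiello, and Q.~Rebjock.
Smooth, globally Polyak--\L ojasiewicz functions are nonlinear least-squares.
arXiv:2604.07972, 2026.

\bibitem{DES} R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug.
Inexact Newton methods.
\emph{SIAM J. Numer. Anal.}, 19, 1982.

\bibitem{DMN} N.~Doikov, K.~Mishchenko, and Yu.~Nesterov.
Super-universal regularized Newton method.
\emph{SIAM J. Optim.}, 34, 2024. arXiv:2208.05888.

\bibitem{DN} N.~Doikov and Yu.~Nesterov.
Gradient regularization of Newton method with Bregman distances.
\emph{Math. Program.}, 204, 2024. arXiv:2112.02952.

\bibitem{DL} D.~Duan and H.~Lyu.
Regularized Overestimated Newton.
arXiv:2509.21684, 2025.

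\bibitem{Mis} K.~Mishchenko.
Regularized Newton method with global $O(1/k^2)$ convergence.
\emph{SIAM J. Optim.}, 33, 2023. arXiv:2112.02089.

\bibitem{PLS} L.~A. Parente, P.~A. Lotito, and M.~V. Solodov.
A class of inexact variable metric proximal point algorithms.
\emph{SIAM J. Optim.}, 19, 2008.

\bibitem{RB} Q.~Rebjock and N.~Boumal.
Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions.
arXiv:2303.00096, 2023.

\bibitem{SJD} A.~Semenov, M.~Jaggi, and N.~Doikov.
Gradient-normalized smoothness for optimization with approximate Hessians.
arXiv:2506.13710, 2025.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter.
A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator.
\emph{Set-Valued Anal.}, 7, 1999.

\end{thebibliography}
\end{document}
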